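\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\fe}{\mathfrak e}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
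\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Numerical dissipation in the random deep splitting method]
{Numerical dissipation in the random deep splitting method:\\
the high-dimensional limit and sharp error propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine what the random deep splitting method of Neufeld, Schmocker, and Wu computes in high dimension when every regression has infinitely many samples. We consider semilinear heat equations on $\R^d$ whose data depend on a fixed number of coordinates, $K$ tanh neurons with standard Gaussian weights and biases, and $N\gg(\ln d)^2$ time steps. As $d\to\infty$, the output solves an equation with an additional, explicit damping term. For odd $j$, the Hermite components of degrees $j-1$ and $j$ are undamped if $K\gg d^j\sqrt{\min(N,d)}$ and are erased if $K\ll d^j\sqrt{\min(N,d)}$, although the networks approximate them as soon as $K\gg d^j$. In particular, the output can tend to $0$ when the solution is the constant $1$, while the discretization and approximation errors vanish. This disproves the full error estimate of the method for the width that the algorithm selects. Moreover, for Lipschitz data in dimension one and Gaussian initializations of arbitrary variance, we show that a squared approximation error $\varepsilon\le1/N$ leads to a worst-case mean squared error of exact order $N^{-1}+N\varepsilon$.
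\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In this paper, we prove sharp lower bounds for the \emph{random deep splitting method} of \cite{NSW}. Moreover, we identify the equation that this method solves in high dimension when it is applied to a semilinear heat equation.

Deep splitting \cite{BBCJN} solves a parabolic PDE backward in time by $N$ regressions, each of which is fitted to the output of the previous one. Neufeld, Schmocker, and Wu \cite{NSW} carry out these regressions in the span of $K$ random neurons. Their main estimate bounds the mean squared error by a discretization error, a truncation error, a sampling error, and $64\varepsilon$. Here $\varepsilon$ is the squared error with which the neurons can approximate the time-discrete solution. The notable feature is that the constant $64$ does not depend on $N$. It would reduce the choice of $K$ to approximation theory, where rates are available, see, e.g., \cite{Gonon,MG}.

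Earlier estimates for one-step schemes do depend on $N$. For linear regression spaces, the approximation errors of all steps are added up \cite{LGW}. For fully trained networks, the bounds in \cite{FK,GPW,HPW} involve sums over the steps and targets that depend on the previously trained networks; see also \cite{ZCVP}. The schemes in \cite{BD,GT} were designed to reduce this accumulation. These results are upper bounds, so they do not tell whether the accumulation takes place for random neural networks.

A single regression on random neurons is well understood. In high dimension, and for weights of norm about one, $K$ neurons capture the polynomials of degree $j$ once $K$ exceeds $d^j$, roughly speaking \cite{GMMM,MMM}; see also \cite{YS}. We are not aware of a corresponding result for a growing number of consecutive regressions.

We first prove such a result, see Theorem~\ref{ThmLimit}. Throughout, the number of samples is sent to infinity before any other limit is taken. We use the activation function tanh and Gaussian weights, including the standard Gaussian ones of \cite[Section~4]{NSW}. The data depend on a fixed number of coordinates, and $N\gg(\ln d)^2$. As $d\to\infty$, the method then solves
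\begin{equation}\label{EqFormal}
\partial_t u+\tfrac12\Delta u-\sum_{m\ge0}\gamma_m(t)\,Q^t_m u+f(t,x,u)=0,
\end{equation}
where $Q_m^t$ projects onto the Hermite polynomials of degree $m$ for the law $\cN(0,tI_d)$. We compute the rates $\gamma_m(t)\in[0,\infty]$ exactly. For standard Gaussian weights and $N\ge d$, the critical widths are $d^{3/2},d^{7/2},d^{11/2},\dots$, whereas approximation of the same components only needs widths beyond $d,d^3,d^5,\dots$. For example, if the true solution is the constant $1$ and $(\ln d)^2\ll N\ll d$, then the method returns
\[
\exp\Big(-\frac{2\,d\sqrt N}{3K}\Big)+\oP(1).
\]
Thus refining the time grid can destroy the result. It follows that the estimate of \cite{NSW} fails for the width selected by their algorithm, see Corollary~\ref{CorCounter}.

Second, we determine how far that estimate can be repaired. With infinitely many samples it holds with $N\varepsilon$ in place of $\varepsilon$, by the argument behind \cite{LGW}. We show that the factor $N$ is attained in dimension one by tanh neurons with Gaussian weights of large variance. Hence the best guarantee over all $N$ is of exact order $\sqrt\varepsilon$, see Theorem~\ref{ThmSharp}.

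The mechanism is as follows. A network of steep random neurons approximates a smooth function up to a remainder that is small in $L_2$ but has non-vanishing energy. The heat flow removes a part of this remainder at every step, and the next regression can restore it only by lowering the amplitude of the whole network. This resembles the ``strange term'' of Cioranescu and Murat \cite{CM}, and we borrow their idea of oscillating test functions. Our test functions are Monte Carlo averages of neurons as in \cite{Barron}. The near-orthogonality of high-degree components of random neurons is an idea from \cite{GMMM}. That projections onto step functions create numerical diffusion, which underlies Theorem~\ref{ThmSharp}, is folklore.

\subsection{Outline}
Section~\ref{SecAlg} derives the algorithm with infinitely many samples. Section~\ref{SecMain} contains the assumptions and the main results, and Section~\ref{SecEx} works out examples. All proofs are given in Section~\ref{SecProof}.

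\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $s\wedge t:=\min(s,t)$. We let $G\sim\cN(0,1)$, with density $\varphi$, and $Z\sim\cN(0,I_d)$. The space $H:=L_2(\R^d,\cN(0,I_d))$ has inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$, and $\|\cdot\|_4$ is the corresponding $L_4$-norm. The subspace $H_\ell$ consists of the functions of the first $\ell$ coordinates. The monic Hermite polynomials are denoted by $\He_m$. Moreover, $Q_m$ is the orthogonal projection onto the Hermite chaos of degree $m$, and $Q_{\ge j}:=\sum_{m\ge j}Q_m$. The space of harmonic homogeneous polynomials of degree $m$ is denoted by $\cH_m$.

Unless stated otherwise, limits refer to $d\to\infty$. We write $a\ll b$ if $a/b\to0$, $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio is bounded above and below by positive constants. The symbol $\oP(1)$ denotes convergence to zero in probability. Constants $c,C>0$ may change from line to line and do not depend on $d$, $K$, $N$, or the variance of the weights. Appendix~\ref{App} lists the main quantities.

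\section{\textbf{Derivation of the algorithm with infinitely many samples}}\label{SecAlg}

We consider the equation
\begin{equation}\label{EqPDE}
\partial_tu+\tfrac12\Delta u+f(t,x,u)=0\quad\text{on }[0,1)\times\R^d,\qquad u(1,\cdot)=g.
\end{equation}
The functions $f$ and $g$ are continuous, $f$ is uniformly Lipschitz in its last argument, and $|g(x)|+\sup_t|f(t,x,0)|$ grows at most polynomially. By $u$ we mean the solution of polynomial growth given by the Feynman--Kac formula. In the notation of \cite{NSW}, this is the case $T=1$, $\mu^d=0$, $\sigma^d=I_d$, $\nu^d=0$, and $\xi^{d,0}=0$. The forward process is thus a Brownian motion $W$ started at the origin, and its Euler scheme is exact.

\subsection{Temporal discretization}
Let $h:=1/N$ and $t_n:=nh$. Define $\cV_N:=g$ and $\cV_n:=\cS_n\cV_{n+1}$, where
\[
(\cS_nv)(x):=\E\big[v(x+\sqrt hZ)+hf\big(t_{n+1},x+\sqrt hZ,v(x+\sqrt hZ)\big)\big].
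\]
With unit constants, the assumptions of \cite{NSW} reduce to
\begin{equation}\label{EqLip}
\begin{aligned}
|f(t,x,v)-f(s,y,w)|+|g(x)-g(y)|&\le|t-s|^{1/2}+|v-w|+|x-y|,\\
|f(t,x,0)|^2+|g(x)|^2&\le d+|x|^2 .
\end{aligned}
\end{equation}
Under \eqref{EqLip}, \cite[Theorem~3.12~(i)]{NSW} provides a universal constant $\widehat C$ such that
\begin{equation}\label{EqDiscr}
\err_{discr}:=\max_{n<N}\E\big[|u(t_n,W_{t_n})-\cV_n(W_{t_n})|^2\big]\le\widehat Cd^2/N .
\end{equation}
Here and below we omit two terms that concern the simulation of jumps, since they can be sent to zero. The bound \eqref{EqDiscr} is not affected by our results.

\subsection{Regression on random neural networks}
Let $(A_i,B_i)\in\R^d\times\R$, $i\le K$, be i.i.d.\ non-degenerate Gaussian vectors, independent of all Brownian motions, and set
\[
\cG:=\spn\{\tanh(A_i^\top\cdot-B_i):i\le K\}.
\]
The algorithm of \cite{NSW} draws $J$ independent copies $W^{(j)}$ of $W$ and sets $\widehat U_N:=g$. For $n=N-1,\dots,0$, it chooses $\widehat U_n\in\cG$ by least squares, with inputs $W^{(j)}_{t_n}$ and responses
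\[
\widehat U_{n+1}(W^{(j)}_{t_{n+1}})+hf\big(t_{n+1},W^{(j)}_{t_{n+1}},\widehat U_{n+1}(W^{(j)}_{t_{n+1}})\big),
\]
truncated to an interval $[-\vartheta,\vartheta]$. Its version with infinitely many samples is given by $U_N:=g$ and
\begin{equation}\label{EqU}
U_n:=\text{the orthogonal projection of $\cS_nU_{n+1}$ onto $\cG$ in }L_2(\cN(0,t_nI_d)).
\end{equation}

\begin{lemma}\label{LemSamples}
Fix $d,K,N$ and the neurons. For $n<N$, it holds almost surely that $\lim_{\vartheta\to\infty}\lim_{J\to\infty}\widehat U_n=U_n$ in $L_2(\cN(0,t_nI_d))$.
\end{lemma}

We define the total error and the approximation error by
\[
\err:=\max_{n<N}\E\big[|u(t_n,W_{t_n})-U_n(W_{t_n})|^2\big],\qquad
\err_{UAT}:=\max_{n<N}\E\big[\dist^2_{L_2(\cN(0,t_nI_d))}(\cV_n,\cG)\big].
\]
For a width $K$ with $\err_{UAT}\le\varepsilon$, the full error estimate of \cite[Theorem~3.12]{NSW}, with $q=4$ there, reads
\begin{equation}\label{EqNSW}
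\max_{n<N}\E\big[|u(t_n,W_{t_n})-\widehat U_n(W_{t_n})|^2\big]
\le\frac{\overline Cd^2}{\vartheta^2}+\frac{64\widehat Cd^2}{N}+2C_0\vartheta^2\frac{(\ln J+1)K}{J}+64\varepsilon ,
\end{equation}
where $\overline C$ and $C_0$ are universal constants under \eqref{EqLip}.

\subsection{Rescaling}
In order to work in the single space $H$, we put
\[
V_n(z):=U_n(\sqrt{t_n}z),\qquad \phi_i^t(z):=\tanh(\sqrt tA_i^\top z-B_i),\qquad F(t,v)(z):=f(t,\sqrt tz,v(z)).
\]
Let $\Pi_k$ be the orthogonal projection onto $\cG_k:=\spn\{\phi_i^{t_k}:i\le K\}$. Let $r_k:=\sqrt{k/(k+1)}$, and let $P_k:=\sum_mr_k^mQ_m$ be the Mehler operator, where $0^0:=1$. Then \eqref{EqU} becomes $V_n=\Pi_nP_n(V_{n+1}+hF(t_{n+1},V_{n+1}))$. Equivalently,
\begin{equation}\label{EqDuhamel}
V_n=S_{n,N}\,g+h\sum_{k=n+1}^NS_{n,k}F(t_k,V_k),\qquad S_{n,k}:=\Pi_nP_n\cdots\Pi_{k-1}P_{k-1}.
\end{equation}
The operators $S_{n,k}$ are contractions. The function $V_0$ is the constant $U_0(0)$, which is the computed approximation of $u(0,0)$.

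\section{\textbf{Setting and main results}}\label{SecMain}

\subsection{Assumptions and Setting}

\begin{assumption}[Data]\label{AssData}
The functions $f$ and $g$ do not depend on $d$, and for some $\ell\in\N$ they depend on $x$ only through $x_1,\dots,x_\ell$.
\end{assumption}

\begin{assumption}[Initialization]\label{AssInit}
The weights $A_i\sim\cN(0,\alpha^2d^{-1}I_d)$ and the biases $B_i\sim\cN(0,1)$ are independent. The parameters $K$, $N$, and $\alpha\in[1,\sqrt d]$ depend on $d$, and $N\to\infty$.
\end{assumption}

Standard Gaussian weights correspond to $\alpha=\sqrt d$. Two quantities govern the limit. The first one measures how quickly a neuron decorrelates along the time grid:
\[
\fe:=\sqrt{\frac2\pi}\,\frac N\alpha\,\Psi\Big(\frac{\alpha}{\sqrt N}\Big),\qquad\Psi(s):=\E[sG\coth(sG)-1].
\]
We have $\Psi(s)\sim s^2/3$ as $s\to0$ and $\Psi(s)\sim\sqrt{2/\pi}\,s$ as $s\to\infty$. Hence $\fe\asymp\alpha\wedge\sqrt N$.

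The second one measures the squared correlation of a neuron with a polynomial of degree $m$. Let $\iota=\iota(m)$ be $1$ for even $m$ and $0$ for odd $m$. With $(-1)!!:=1$, we set
\[
\lambda_m:=\kappa_m^2\,d^{-m}\alpha^{-2\iota},\qquad\kappa_m:=\sqrt{2/\pi}\,(m+\iota-2)!!.
\]
Since $1\le\alpha^2\le d$, we have $\lambda_j\le C\lambda_m$ for fixed $j\ge m$.

\begin{assumption}[Steep neurons]\label{AssSteep}
We have $\alpha\wedge\sqrt N\gg\ln d$, and the limit
\[
\Gamma_m:=\lim_{d\to\infty}\frac{\fe}{K\lambda_m}\in[0,\infty]
\]
exists for every $m\in\N_0$.
\end{assumption}

The limits always exist along a subsequence. We define the damping rates and the damped heat flow on $H_\ell$ by
\[
\gamma_m(t):=\Gamma_m\,t^{\iota(m)-1/2},\qquad
T_{t,s}:=\sum_{m\ge0}\Big(\frac ts\Big)^{m/2}e^{-\int_t^s\gamma_m(r)\,dr}\,Q_m,\qquad0\le t<s\le1,
\]
where $e^{-\infty}:=0$. These operators are contractions. By Picard iteration, there is a unique bounded measurable $w:[0,1]\to H_\ell$ with $w(1)=g$ and
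\begin{equation}\label{EqLimit}
w(t)=T_{t,1}g+\int_t^1T_{t,s}F(s,w(s))\,ds,\qquad t\in[0,1).
\end{equation}
It is continuous on $[0,1)$ by dominated convergence, and $w(0)$ is a constant. Equation \eqref{EqLimit} is the rescaled mild form of \eqref{EqFormal}. If all $\Gamma_m$ vanish, then $w(t)=u(t,\sqrt t\,\cdot)$.

\subsection{Main Results}

We begin with the high-dimensional limit.

\begin{theorem}\label{ThmLimit}
Let Assumptions~\ref{AssData}--\ref{AssSteep} hold, and let $w$ solve \eqref{EqLimit}. Then, for every $t\in[0,1)$,
\[
\lim_{d\to\infty}\E\big[\|V_{\lfloor Nt\rfloor}-w(t)\|^2\big]=0.
\]
In particular, the output $U_0(0)$ converges to $w(0)$ in mean square.
\end{theorem}

Thus degree $m$ is undamped if and only if $K\gg\lambda_m^{-1}(\alpha\wedge\sqrt N)$. The next result shows that the factor $\alpha\wedge\sqrt N$ is caused by the time stepping alone, and that it disappears for normalized weights.

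\begin{proposition}\label{PropPoly}
Let Assumptions~\ref{AssData} and~\ref{AssInit} hold, let $f=0$, and let $g$ be a polynomial of degree at most $m$.
\begin{enumerate}
\item If $K\lambda_m\to\infty$, then $\err_{UAT}\to0$. For $g=1$ and every $K$, we have $\err_{UAT}\le C(d^{-1}+\alpha^2/K)$.
\item If $K\lambda_m/\fe\to\infty$, then $\E[\|V_{\lfloor Nt\rfloor}-u(t,\sqrt t\,\cdot)\|^2]\to0$ for every $t\in[0,1)$. For $\alpha=1$, this condition is just $K\gg d^m$.
\end{enumerate}
\end{proposition}

Given a tolerance $\widetilde\varepsilon$, line~6 of \cite[Algorithm~1]{NSW} accepts any width with $\err_{UAT}\le\widetilde\varepsilon/256$.

\begin{corollary}\label{CorCounter}
Let $g=1$ and $f=0$, so that $u=1$. Let $(A_i,B_i)\sim\cN(0,I_{d+1})$, $N=d^3$, and $\widetilde\varepsilon\in(0,1/2)$. For all large $d$, there is a smallest width $K$ with $\err_{UAT}\le\widetilde\varepsilon/256$, and for this width
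\[
\liminf_{\vartheta\to\infty}\,\liminf_{J\to\infty}\,\E\big[|u(0,0)-\widehat U_0(0)|^2\big]\ge1-\widetilde\varepsilon .
\]
In particular, \eqref{EqNSW} is false, and parameters that satisfy lines~2--8 of \cite[Algorithm~1]{NSW} do not guarantee the tolerance $\widetilde\varepsilon$.
\end{corollary}

Our second main result gives the correct dependence on $N$. Let $d=1$. For $N\in\N$ and $\varepsilon\in(0,1]$, let $\mathfrak W(N,\varepsilon)$ be the supremum of $\err$ over all data satisfying \eqref{EqLip}, all widths $K$, and all initializations $(A_i,B_i)\sim\cN(0,s^2I_2)$, $s>0$, such that $\err_{UAT}\le\varepsilon$.

\begin{theorem}\label{ThmSharp}
\hfill
\begin{enumerate}
\item Under \eqref{EqLip}, we have in every dimension that $\err\le2\err_{discr}+2e^2N\err_{UAT}$.
\item There are universal constants $c,C>0$ such that, for all $N\in\N$ and $\varepsilon\in(0,1]$,
\[
c\,\big(N^{-1}+1\wedge(N\varepsilon)\big)\le\mathfrak W(N,\varepsilon)\le C\big(N^{-1}+N\varepsilon\big).
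\]
Consequently, $\inf_N\mathfrak W(N,\varepsilon)\asymp\sqrt\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{RemMain}
\hfill
\begin{enumerate}
\item The proof of \eqref{EqNSW} in \cite{NSW} applies \cite[Theorem~11.3]{GKKW} with the truncated solution as regression function. However, the responses are built from $\widehat U_{n+1}$, so their regression function contains the errors of all previous steps.
\item Theorem~3.12 and Corollary~3.13 of \cite{NSW} are worded as asserting that \emph{some} width works. Corollary~\ref{CorCounter} does not exclude this. It refutes the rule for choosing the width, which is the only property of the width used in their proof.
\item Theorem~\ref{ThmSharp}~(i) is of the type known from \cite{LGW}, and its proof works for any Markov forward scheme, with or without jumps. The new part is the lower bound.
\item\label{RemPoly} An intercept does not remove the dissipation. If $\cG$ is enlarged by all polynomials of degree less than a fixed $m_*\in\N$, then Theorem~\ref{ThmLimit} holds with $\Gamma_m$ replaced by $0$ for $m<m_*$ and unchanged for $m\ge m_*$.
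\end{enumerate}
\end{remark}

\section{\textbf{Examples}}\label{SecEx}

\subsection{The constant solution}
Let $g=1$, $f=0$, and $\alpha=\sqrt d$. Then $\lambda_0=2/(\pi d)$ and $w(0)=\exp(-2\Gamma_0/3)$. Applying Theorem~\ref{ThmLimit} along subsequences, we obtain for every choice of widths $K=K(d)$ that
\[
U_0(0)=\oP(1)+
\begin{cases}
\exp\big(-\tfrac23\,d\sqrt N/K\big)&\text{if }(\ln d)^2\ll N\ll d,\\[1mm]
\exp\big(-\tfrac{\sqrt{2\pi}}9\,d^{3/2}/K\big)&\text{if }N\gg d.
\end{cases}
\]
Here $\err_{discr}=0$, and $\err_{UAT}\to0$ as soon as $K\gg d$.

\subsection{Every threshold affects the computed value}
Let $m\ge1$, $g(x)=\He_m(x_1)$, and $f(t,x,v)=\delta\cos(x_1-m\pi/2)\,v$. Gaussian integration by parts gives $\E[\He_m(G)\cos(\sqrt sG-m\pi/2)]=s^{m/2}e^{-s/2}$. Hence, one iteration of \eqref{EqLimit} yields
\[
w(0)=\delta\int_0^1s^me^{-s/2}\exp\Big(-\int_0^s\gamma_0(r)\,dr-\int_s^1\gamma_m(r)\,dr\Big)ds+O(\delta^2)
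\]
as $\delta\to0$. The same formula without damping gives $u(0,0)$. Thus, if $\Gamma_m>0$ and $\delta>0$ is small enough, the method converges to a value strictly below $u(0,0)$.

\subsection{Conclusion}
The approximation error alone does not determine the width that random deep splitting needs, because the steepness of the neurons and the time step enter as well. Our results do not dispute the numbers reported in \cite[Section~4]{NSW}. Those experiments use other equations, $N=12$, $J=500$, and a batch normalization that is not part of the analysis there. Proposition~\ref{PropPoly}~(ii) suggests that this normalization is important. We leave open the limit for equations with jumps, and the joint limit in which $J$ is comparable to $K$.

\section{\textbf{Proof of results}}\label{SecProof}

Assumption~\ref{AssInit} is in force in Sections~\ref{SecAux}--\ref{SecLin}. Constants may depend on fixed polynomial degrees. We often prove a limit for every sequence $k=k(d)<N$ with $t_k\to t\in(0,1]$. By passing to subsequences, it then holds uniformly over $t_k\ge t_*$, for each $t_*>0$. We use standard facts on the Hermite chaos \cite{Janson} and on spherical harmonics \cite[Chapter~IV]{SW}.

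\subsection{Auxiliary results for Gaussian space and random neurons}\label{SecAux}

We introduce the forms
\[
\cE_k(v,v'):=N\ip v{(I-P_k)v'},\qquad q_k(v,v'):=\ip v{v'}+\cE_k(v,v'),
\]
and write $\cE_k(v)$ and $q_k(v)$ for their values on the diagonal. Then $\cE_k(v)=\frac N2\E[|v(Z)-v(Z')|^2]$, where $Z,Z'$ are standard Gaussian vectors with correlation $r_k$. For $k\ge1$ we have $N(1-r_k^j)\le j/(2t_k)$, with asymptotic equality for fixed $j$ as $k\to\infty$. Hence
\begin{equation}\label{EqGrad}
\cE_k(v)\le\|\nabla v\|^2/(2t_k).
\end{equation}
Since $P_k$ is positive semidefinite, we also have
\begin{equation}\label{EqCS}
2\ip v{P_kv'}\le\|v\|^2+\|v'\|^2-h\cE_k(v)-h\cE_k(v').
\end{equation}
If $v_{n'}=\psi$ and $v_k=S_{k,n'}\psi$ for $k<n'$, then $\|v_k\|^2=\ip{v_k}{P_kv_{k+1}}$. Thus \eqref{EqCS} gives the energy inequality
\begin{equation}\label{EqEnergy}
h\sum_{k<n'}\big(\cE_k(v_k)+\cE_k(v_{k+1})\big)\le\|\psi\|^2 ,
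\end{equation}
which holds for arbitrary subspaces $\cG_k$.

\begin{lemma}\label{LemHarm}
Let $m\in\N_0$, and let $p\in\cH_m$ satisfy $\|p\|=1$.
\begin{enumerate}
\item We have $\cH_m=Q_mH\cap\ker\Delta$. For $x\in\R^d$ and smooth $\Phi:\R\to\R$ with bounded derivatives, it holds that $\E[p(Z)\Phi(x^\top Z)]=p(x)\,\E[\Phi^{(m)}(x^\top Z)]$.
\item Every $\psi\in Q_mH$ satisfies $\dist(\psi,\cH_m)\le\|\Delta\psi\|/\sqrt{2d}$.
\item We have $\|p\|_4+\|\nabla p\|_4\le C$. If $\omega$ is uniform on the unit sphere, then $\E[p(\omega)^2]\sim d^{-m}$ and $\E[p(\omega)^4]\le Cd^{-2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $Q_mH$ consists of the polynomials with $z^\top\nabla\psi-\Delta\psi=m\psi$, so Euler's relation gives the first claim of (i). For the second claim, we may assume by scaling that $|x|=1$. Then $Q_m\Phi(x^\top\cdot)=\E[\Phi^{(m)}(G)]\He_m(x^\top\cdot)/m!$ and $\ip p{\He_m(x^\top\cdot)}=\E[(x^\top\nabla)^mp(Z)]=m!\,p(x)$.

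For (ii), the adjoints $\partial_i^*=z_i-\partial_i$ satisfy $[\partial_i,\partial_j^*]=\delta_{ij}$. Hence $\Delta\Delta^*=\Delta^*\Delta+4\sum_i\partial_i^*\partial_i+2d\ge2d$. So the non-zero singular values of $\Delta$ on $Q_mH$ are at least $\sqrt{2d}$.

Part (iii) follows from hypercontractivity, from $\|\nabla p\|^2=m$, and from $\E[p(Z)^j]=\E[|Z|^{jm}]\,\E[p(\omega)^j]$.
\end{proof}

\begin{lemma}\label{LemNeuron}
Let $k\ge1$, $\varrho>0$, $a:=\sqrt{t_k}\,\alpha\varrho$, and $\phi(z):=\tanh(a\,\omega^\top z-b)$ with $|\omega|=1$. Then
\[
\cE_k(\phi)\le\sqrt2\,\max(\varrho,1/\varrho)\,\fe\,t_k^{-1/2}.
\]
Moreover, $\cE_k(\phi)\sim\fe\,t_k^{-1/2}$ whenever $k\to\infty$, $\varrho\to1$, and $(1+|b|)/a\to0$.
\end{lemma}

\begin{proof}
For $x\in\R$, put
\[
D_x(y):=\tanh(y+x/2)-\tanh(y-x/2)=\frac{2\sinh x}{\cosh2y+\cosh x}.
\]
The addition formula gives $D_x^2=2\coth(x)D_x-\sech^2(\cdot+x/2)-\sech^2(\cdot-x/2)$. Moreover, $\int D_x\,dy=2x$ and $|D_x(y)|\le4(|x|\wedge1)(1\wedge e^{|x|-2|y|})$. Therefore
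\begin{equation}\label{EqD}
\int D_x(y)^2dy=4(x\coth x-1),\qquad\int|y|\,D_x(y)^2dy\le Cx^2 .
\end{equation}
Let $G,G'$ be standard Gaussian with correlation $r_k$. Then $(G+G')/2$ has the density $\varphi_k$ of $\cN(0,(1+r_k)/2)$. It is independent of $X:=a(G-G')\sim\cN(0,s^2)$, where
\[
s^2=2k(1-r_k)\,\varrho^2\alpha^2/N .
\]
Note that $2k(1-r_k)\le1$, and that $2k(1-r_k)\to1$ as $k\to\infty$. We obtain
\[
\cE_k(\phi)=\frac N{2a}\,\E\int\varphi_k\Big(\frac{y+b}a\Big)D_X(y)^2\,dy\le\frac{2N}a\,\varphi_k(0)\,\Psi(s).
\]
The densities $\varphi_k$ are uniformly Lipschitz, and $s^2\le C(1+s)\Psi(s)$. So, by \eqref{EqD}, the relative error in this inequality is at most $C(1+|b|+s)/a$, where $s/a\le k^{-1/2}$. Finally, the expansion $x\coth x-1=\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ shows that $\Psi(s)\le\Psi(rs)\le r^2\Psi(s)$ for $r\ge1$. Both claims follow.
\end{proof}

\begin{lemma}\label{LemMany}
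Let Assumption~\ref{AssSteep} hold, let $t_k\to t>0$, and write $\phi_i:=\phi_i^{t_k}$.
\begin{enumerate}
\item If $\Gamma_m>0$ and $j_0\ge2m+5$ is fixed, then, uniformly in $y\in\R^K$,
\[
\cE_k\Big(Q_{\ge j_0}\sum_iy_i\phi_i\Big)\ge(1-\oP(1))\,\fe\,t^{-1/2}|y|^2 .
\]
\item For every $m$, we have $\E[\|Q_m\phi_1\|^2]\le C\alpha^{-2\iota}$. If $K\to\infty$ and $p\in\cH_m$ is deterministic with $\|p\|=1$, then $\sum_i\ip p{\phi_i}^2=(1+\oP(1))K\lambda_mt^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_i:=A_i/|A_i|$, $\varrho_i:=|A_i|/\alpha$, and $a_i:=\sqrt{t_k}\,\alpha\varrho_i$. Then
\[
Q_j\phi_i=\frac{\eta_j(a_i,B_i)}{j!}\He_j(\omega_i^\top\cdot),\qquad\eta_j(a,b):=\E[\He_j(G)\tanh(aG-b)].
\]

For (i), note that $\Gamma_m>0$ implies $K\le d^{m+2}$ for large $d$. The functions $\He_j(\omega_i^\top\cdot)/\sqrt{j!}$ have the Gram matrix $((\omega_i^\top\omega_l)^j)_{i,l}$. For all $j\ge j_0$, its distance from the identity in operator norm is at most
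\[
\Big(\sum_{i\ne l}(\omega_i^\top\omega_l)^{2j_0}\Big)^{1/2},
\]
and the square of this quantity has expectation at most $CK^2d^{-j_0}\to0$. Summing over $j\ge j_0$ with weights $N(1-r_k^j)$, we bound the left-hand side in (i) from below by
\[
(1-\oP(1))\sum_iy_i^2\,\cE_k(Q_{\ge j_0}\phi_i).
\]
Now $\cE_k(Q_{\ge j_0}\phi_i)\ge\cE_k(\phi_i)-j_0/(2t_k)$ and $\fe\to\infty$. Gaussian tail bounds give $\max_i|\varrho_i-1|=\oP(1)$ and $\max_i(1+|B_i|)/a_i=\oP(1)$. Hence Lemma~\ref{LemNeuron} yields (i).

For (ii), write $\tanh y=\E[\sign(y-Y)]$, where $Y$ has density $\frac12\sech^2$. Then
\[
\eta_m(a,b)=\E\big[F_m\big((b+Y)/a\big)\big],\qquad F_m(x):=\E[\He_m(G)\sign(G-x)].
\]
The function $F_m$ is bounded and $F_m'=-2\varphi\He_m$. For odd $m$, we have $F_m=2\varphi\He_{m-1}$, so $|F_m(0)|=\kappa_m$. For even $m$, we have $F_m(0)=0$ and $|F_m'(0)|=\kappa_m$. Every fixed power of $\varrho_1$, positive or negative, tends to $1$ in $L_4(\mathbb P)$, and $\E[Y]=0$. So Taylor's formula gives
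\[
\alpha^\iota\,|\eta_m(a_1,B_1)|-\kappa_m\big(|B_1|/\sqrt t\big)^\iota\to0\quad\text{in }L_4(\mathbb P).
\]
This proves the first claim. Moreover, $\ip p{\phi_i}=p(\omega_i)\eta_m(a_i,B_i)$, and the two factors are independent. By Lemma~\ref{LemHarm}~(iii), we get $\E[\ip p{\phi_1}^2]\sim\lambda_mt^{-\iota}$ and $\E[\ip p{\phi_1}^4]\le C\lambda_m^2$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Oscillating test functions}

Fix $m\in\N_0$ and, for every $d$, a deterministic $p\in\cH_m$ with $\|p\|=1$. We define the network
\[
\tau^t:=\frac1{K\beta(t)}\sum_{i=1}^K\zeta_i\,\phi_i^t,\qquad\zeta_i:=B_i^\iota\,p\big(\sqrt d\,A_i/\alpha\big),
\]
where
\[
\beta(t):=(-1)^\iota\Big(\frac{t\alpha^2}d\Big)^{m/2}\Theta(t\alpha^2),\qquad
\Theta(\sigma):=\E\big[\tanh^{(m+\iota)}\big(\sqrt{1+\sigma}\,G\big)\big].
\]
We call the degree $m$ \emph{slow} if either $\fe/(K\lambda_m)\to0=:\Gamma_m$, or Assumption~\ref{AssSteep} holds with $\Gamma_m<\infty$. In both cases $K\lambda_m\to\infty$. For slow $m$, we set
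\[
\theta(t):=\frac m{2t}+\gamma_m(t).
\]

\begin{lemma}\label{LemTest}
The following holds for large $d$.
\begin{enumerate}
\item For $t\in[t_*,1]$, we have $\E[\|\tau^t-p\|^2+\|\partial_t\tau^t\|^2]\le C(t_*)\,(d^{-1}+(K\lambda_m)^{-1})$.
\item If $m$ is slow and $t_k\to t>0$, then $\limsup\E[q_k(\tau^{t_k})]\le1+\theta(t)$.
\item If $m=0$ and $p=1$, then, for all $t\in[0,1]$ and $k\ge1$,
\begin{gather*}
\E[\|\tau^t-1\|^2]\le C\Big(\frac1d+\frac{\alpha^2}K\Big),\qquad
\E[\cE_k(\tau^{t_k})]\le C\Big(1+\frac{\fe\alpha^2}K\Big)t_k^{-1/2},\\
\E\int_0^1\|\partial_s\tau^s\|\,ds\le C\Big(\frac{\ln d}{\sqrt d}+\frac\alpha{\sqrt K}\Big).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
The Fourier transform of $\sech^2$ is $\pi\xi/\sinh(\pi\xi/2)$, and $m+\iota$ is odd. Hence, up to a fixed sign,
\[
\Theta(\sigma)=\frac12\int_\R\frac{\xi^{m+\iota}}{\sinh(\pi\xi/2)}\,e^{-(1+\sigma)\xi^2/2}\,d\xi .
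\]
It follows that $|\Theta^{(j)}(\sigma)|\asymp(1+\sigma)^{-(m+\iota)/2-j}$ on $[0,\infty)$ for $j\le2$, and that $|\Theta(\sigma)|\sim\kappa_m\sigma^{-(m+\iota)/2}$ as $\sigma\to\infty$. In particular, $\beta(t)^2\asymp\lambda_m$ and $|\beta'/\beta|\le C$ on $[t_*,1]$. If $\alpha\to\infty$, then $\beta(t)^2\sim\lambda_mt^{-\iota}$ uniformly there.

\emph{The mean.} Write $\sigma:=t\alpha^2$ and $R:=|z|^2/d$. Lemma~\ref{LemHarm}~(i) and an integration by parts in $B_i$ give
\[
\E[\tau^t]=p\,\Xi^t,\qquad\Xi^t:=\Theta(\sigma R)/\Theta(\sigma).
\]
Since $1+\sigma R\ge(1+\sigma)(1\wedge R)$, the bounds on $\Theta$ yield
\[
|\partial_R\Xi^t|\le\frac{C\sigma}{1+\sigma}\max(R,R^{-1})^{C},\qquad
|\partial_t\partial_R\Xi^t|\le\frac{C\alpha^2}{1+\sigma}\max(R,R^{-1})^{C}.
\]
At $R=1$ we have $\Xi^t=1$ for all $t$. Moreover, $|\nabla R|^2=4R/d$, and every fixed moment of $R$, $R^{-1}$, and $\sqrt d\,|R-1|$ is bounded for large $d$. Hence
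\begin{equation}\label{EqXi}
\|\Xi^t-1\|_4\le\frac C{\sqrt d},\qquad
\|\nabla\Xi^t\|_4\le\frac{C\sigma}{(1+\sigma)\sqrt d},\qquad
\|\partial_t\Xi^t\|_4\le\frac{C\alpha^2}{(1+\sigma)\sqrt d}.
\end{equation}

\emph{The fluctuation.} The summands of $\tau^t$ are i.i.d., with $\E[\zeta_1^2]=1$ and $\E[\zeta_1^4]\le C$. For every bounded positive semidefinite form $q$ on $H$, we therefore have
\begin{equation}\label{EqVar}
\E[q(\tau^t)]-q(\E[\tau^t])=\E\big[q(\tau^t-\E[\tau^t])\big]\le\frac{\E[\zeta_1^2\,q(\phi_1^t)]}{K\beta(t)^2}.
\end{equation}
The same inequality holds for $\partial_t\tau^t$, with $\phi_1^t$ replaced by $\partial_t\phi_1^t-(\beta'/\beta)\phi_1^t$. We also note that $|\phi^t_1|\le1$ and
\begin{equation}\label{EqDt}
|\partial_t\phi_1^t(z)|\le\frac{1+|B_1|}{t}\wedge\frac{|A_1^\top z|}{\sqrt t}.
\end{equation}

Part (i) follows from \eqref{EqXi}--\eqref{EqDt}, H\"older's inequality, and Lemma~\ref{LemHarm}~(iii).

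For (ii), the same bounds and \eqref{EqGrad} give $q_k(p\,\Xi^{t_k}-p)\to0$, while $q_k(p)\to1+m/(2t)$. It remains to show that the right-hand side of \eqref{EqVar}, with $q=q_k$, tends to $\gamma_m(t)$. By the upper bound in Lemma~\ref{LemNeuron}, it is at most $C\fe/(K\lambda_m)$, which settles the case $\Gamma_m=0$. Under Assumption~\ref{AssSteep}, Lemma~\ref{LemNeuron} shows that $q_k(\phi_1^{t_k})/\fe\to t^{-1/2}$ in $L_2(\mathbb P)$. So the limit is $\Gamma_mt^{\iota-1/2}$, as required.

For (iii), we have $\beta(t)^{-2}\le C(1+\sigma)\le C\alpha^2$ on all of $[0,1]$. This gives the first bound. By \eqref{EqGrad} and \eqref{EqXi}, we have $\cE_k(\Xi^{t_k})\le C\alpha^2/d\le C$. Together with \eqref{EqVar} and Lemma~\ref{LemNeuron}, this gives the second bound. Finally, both $|\beta'/\beta|$ and $\E[B_1^2\|\partial_t\phi_1^t\|^2]^{1/2}$ are at most $C(1\wedge\sqrt\sigma)/t$. Hence
\[
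\E[\|\partial_t\tau^t\|]\le\frac{C\alpha^2}{(1+t\alpha^2)\sqrt d}+\frac{C\alpha}{\sqrt{Kt}},
\]
and integration gives the third bound.
\end{proof}

The next lemma is the key step. The upper bound of Lemma~\ref{LemTest}~(ii) matches the lower bound coming from Lemma~\ref{LemMany}, and this forces $\tau^{t_k}$ to be an approximate eigenfunction of $\cE_k$ on $\cG_k$.

\begin{lemma}\label{LemEigen}
Let $m$ be slow and $t_k\to t>0$. Then $\E[\delta_k^2]\to0$, where
\[
\delta_k:=\sup\big\{|\cE_k(\tau^{t_k},v)-\theta(t_k)\ip{\tau^{t_k}}v|:\ v\in\cG_k,\ q_k(v)\le1\big\}.
\]
\end{lemma}

\begin{proof}
Write $\tau:=\tau^{t_k}$ and $\Lambda:=\inf\{q_k(v):v\in\cG_k,\ \ip pv=1\}$. We first claim that
\begin{equation}\label{EqLambda}
\Lambda\ge1+\theta(t)-\oP(1).
\end{equation}
Let $v=\sum_iy_i\phi_i^{t_k}$ satisfy $\ip pv=1$. Then $\|Q_mv\|\ge1$. With $j_0:=2m+5$, we get
\[
q_k(v)\ge1+N(1-r_k^m)+\cE_k(Q_{\ge j_0}v).
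\]
This proves \eqref{EqLambda} if $\Gamma_m=0$. If $\Gamma_m>0$, then the Cauchy--Schwarz inequality gives $|y|^2\ge1/\sum_i\ip p{\phi_i^{t_k}}^2$. By Lemma~\ref{LemMany}, the last term is thus at least $\gamma_m(t)-\oP(1)$, which proves \eqref{EqLambda}.

By Lemma~\ref{LemTest}~(i), $\|\tau-p\|=\oP(1)$. Moreover, $q_k(\tau)\ge\Lambda\ip p\tau^2$. Comparing \eqref{EqLambda} with Lemma~\ref{LemTest}~(ii), we conclude that $q_k(\tau)\to1+\theta(t)$ in $L_1(\mathbb P)$ and that $\Lambda\to1+\theta(t)$ in probability.

With probability tending to one, $\Lambda$ is finite and is attained at some $v^*$. It satisfies $q_k(v^*,v)=\Lambda\ip pv$ for all $v\in\cG_k$. Hence $q_k(\tau-v^*)=q_k(\tau)-2\Lambda\ip p\tau+\Lambda=\oP(1)$. For $v\in\cG_k$ we have
\[
\cE_k(\tau,v)-\theta(t_k)\ip\tau v=q_k(\tau-v^*,v)+\ip{\Lambda p-(1+\theta(t_k))\tau}v,
\]
so $\delta_k=\oP(1)$. Finally, $\delta_k^2\le(1+\theta(t_k))^2q_k(\tau)$ is uniformly integrable.
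\end{proof}

\subsection{Convergence of the linear propagator}\label{SecLin}

\begin{proposition}\label{PropLin}
Let $0\le t<t'\le1$, $n:=\lfloor Nt\rfloor$, $n':=\lceil Nt'\rceil$, and let $\psi\in H_\ell$ be fixed. Suppose that Assumption~\ref{AssSteep} holds, or that $\psi$ is a polynomial of degree $m$ and $\fe/(K\lambda_m)\to0$. Then
\[
\E\big[\|S_{n,n'}\psi-T_{t,t'}\psi\|^2\big]\to0.
\]
\end{proposition}

\begin{proof}
Let first $t>0$. All operators involved are contractions. By linearity, density, and Lemma~\ref{LemHarm}~(ii), it suffices to show for every relevant degree $m$ and deterministic unit vectors $p\in\cH_m$ that
\begin{equation}\label{EqGoal}
\E\Big[\big\|S_{n,n'}p-(t/t')^{m/2}e^{-\int_t^{t'}\gamma_m(r)dr}\,p\big\|^2\Big]\to0.
\end{equation}
We write $v_k:=S_{k,n'}p$, with $v_{n'}=p$.

\medskip
\emph{Step 1: slow degrees.} Define $\nu_{n'}:=1$ and $\nu_k:=(1-h\theta(t_k))\nu_{k+1}$ for $n\le k<n'$. For large $d$ we have $\nu_k\in[0,1]$, and $\nu_n$ converges to the factor in \eqref{EqGoal}. Let $D_k:=v_k-\nu_k\tau^{t_k}$. For $k<n'$ we have $D_k\in\cG_k$, and therefore
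\begin{align*}
\|D_k\|^2&=\ip{D_k}{P_kv_{k+1}-\nu_k\tau^{t_k}}\\
&=\ip{D_k}{P_kD_{k+1}}+\nu_{k+1}\ip{D_k}{P_k(\tau^{t_{k+1}}-\tau^{t_k})}\\
&\qquad-h\nu_{k+1}\big(\cE_k(\tau^{t_k},D_k)-\theta(t_k)\ip{\tau^{t_k}}{D_k}\big)\\
&\le\ip{D_k}{P_kD_{k+1}}+h\,\delta_k'\,q_k(D_k)^{1/2},
\end{align*}
where $\delta_k':=\delta_k+N\|\tau^{t_{k+1}}-\tau^{t_k}\|$. By \eqref{EqCS} and Young's inequality,
\[
(1-h)\|D_k\|^2\le\|D_{k+1}\|^2+h(\delta_k')^2 .
\]
Hence $\E[\|D_n\|^2]\le4\E[\|p-\tau^{t_{n'}}\|^2]+4\max_{n\le k<n'}\E[(\delta'_k)^2]$. This tends to zero by Lemma~\ref{LemTest}~(i) and Lemma~\ref{LemEigen}. Since $\E[\|\tau^{t_n}-p\|^2]\to0$, we obtain \eqref{EqGoal}.

\medskip
\emph{Step 2: degrees with $\Gamma_m=\infty$.} Fix $j_0\ge2m+5$. The polynomials of degree less than $j_0$ form the orthogonal sum of the spaces
\[
\cP_j:=\spn\{|z|^{2l}\,\widetilde p(z):\widetilde p\in\cH_j,\ 2l+j<j_0\},\qquad j<j_0 .
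\]
Under the orthogonal group $O(d)$, the space $\cP_j$ is a sum of copies of $\cH_j$. The $\cH_j$ are irreducible and pairwise inequivalent, with $\dim\cH_j\asymp d^j$. Let $\Pi'$ and $\Pi''$ be the projections onto $\bigoplus_{j<m}\cP_j$ and $\bigoplus_{m\le j<j_0}\cP_j$, respectively. Then $I=\Pi'+\Pi''+Q_{\ge j_0}$. We treat the three parts separately, uniformly in $k\in[n,n')$.

The operator $\Sigma:=\E[\Pi''\phi_1^{t_k}\otimes\Pi''\phi_1^{t_k}]$ commutes with $O(d)$. So it preserves each $\cP_j$, and its eigenvalues there have multiplicity at least $\dim\cH_j$. Its trace on $\cP_j$ is at most $C\alpha^{-2\iota(j)}$ by Lemma~\ref{LemMany}~(ii), because $\cP_j$ only involves chaoses of the parity of $j$. Thus $\|\Sigma\|_{op}\le C\max_{m\le j<j_0}\lambda_j\le C\lambda_m$.

The matrix Chernoff inequality \cite[Theorem~5.1.1]{Tropp} states that independent positive semidefinite $M\times M$ matrices $X_i$ with $\|X_i\|_{op}\le1$ satisfy $\E[\|\sum_iX_i\|_{op}]\le(e-1)\|\sum_i\E[X_i]\|_{op}+\ln M$. Hence
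\[
\E\Big[\Big\|\sum_i\Pi''\phi_i^{t_k}\otimes\Pi''\phi_i^{t_k}\Big\|_{op}\Big]\le C(K\lambda_m+\ln d)\ll\fe .
\]
For $v=\sum_iy_i\phi_i^{t_k}$, this and Lemma~\ref{LemMany}~(i) give $\|\Pi''v\|^2\le\oP(1)\,\fe\,|y|^2\le\oP(1)\,\cE_k(v)$.

Next, $N(1-r_k^{j_0})\ge j_0/3$ for large $d$, so $\|Q_{\ge j_0}v\|^2\le3\cE_k(v)/j_0$. Consequently, for each $k$, with probability $1-o(1)$,
\begin{equation}\label{EqCompact}
\|v\|^2\le\|\Pi'v\|^2+\frac4{j_0}\,\cE_k(v)\qquad\text{for all }v\in\cG_k .
\end{equation}

Finally, the positive operator $\E[S_{k,n'}^*\Pi'S_{k,n'}]$ commutes with $O(d)$, and its trace is at most $\operatorname{rank}\Pi'\le Cd^{m-1}$. By Schur's lemma, its compression to $\cH_m$ is a multiple of the identity. Therefore $\E[\|\Pi'v_k\|^2]\le C/d$.

Since $\|v_n\|\le\|v_k\|\le1$, inequality \eqref{EqCompact} gives $\E[\|v_n\|^2]\le o(1)+4\E[\cE_k(v_k)]/j_0$. Averaging over $k\in[n,n')$ and using \eqref{EqEnergy}, we get
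\[
\limsup\E[\|v_n\|^2]\le\frac4{j_0(t'-t)}.
\]
As $j_0$ is arbitrary, \eqref{EqGoal} follows.

\medskip
\emph{Step 3: the case $t=0$.} If $\Gamma_0=\infty$, then $\Gamma_m=\infty$ for all $m$, and the claim follows from the case $t>0$ by contractivity. Otherwise the degree $0$ is slow. Let $\tau^s$ be the test function for $p=1$, and let $v_k:=S_{k,n'}\psi$. Since $\tau^{t_k}\in\cG_k$, we have
\[
\ip{\tau^{t_k}}{v_k}-\ip{\tau^{t_{k+1}}}{v_{k+1}}
=\ip{\tau^{t_k}-\tau^{t_{k+1}}}{v_{k+1}}-h\,\cE_k(\tau^{t_k},v_{k+1}).
\]
Fix $t_*\in(0,t')$ and sum over $k<k_*:=\lfloor Nt_*\rfloor$. Note that $\cE_0(\tau^0)=0$, because $\tau^0$ is constant. The Cauchy--Schwarz inequality, \eqref{EqEnergy}, and Lemma~\ref{LemTest}~(iii) yield
\[
\limsup\E\big[|\ip1{v_0}-\ip1{v_{k_*}}|\big]\le C(1+\Gamma_0)^{1/2}\,t_*^{1/4}\,\|\psi\| .
\]
By the case $t>0$, we have $\ip1{v_{k_*}}\to\ip1{T_{t_*,t'}\psi}$ in mean square. As $t_*\to0$, this limit tends to the constant $T_{0,t'}\psi$. Since $v_0$ is a constant bounded by $\|\psi\|$, the proof is complete.
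\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Lemma~\ref{LemSamples}]
We argue by backward induction. For $n\ge1$, the law of $W_{t_n}$ has full support. So the empirical Gram matrix of a basis of $\cG$ converges almost surely to an invertible matrix. For $n<N-1$, the right-hand side of the normal equations is Lipschitz in the coefficients of $\widehat U_{n+1}$, uniformly in $J$ and $\vartheta$, because the neurons are bounded. By the strong law of large numbers, $\widehat U_n$ therefore converges as $J\to\infty$ to the solution of \eqref{EqU} with truncated responses. For $n=0$, the value $\widehat U_0(0)$ is the mean of the responses, and the same argument applies. The limit $\vartheta\to\infty$ follows by the same induction and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLimit}]
Let $e_n:=\E[\|V_n-w(t_n)\|^2]^{1/2}$ and
\[
e_n':=\E\Big[\Big\|S_{n,N}\,g+h\sum_{k=n+1}^NS_{n,k}F(t_k,w(t_k))-w(t_n)\Big\|^2\Big]^{1/2}.
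\]
The numbers $e_n'$ are uniformly bounded. The map $s\mapsto F(s,w(s))\in H_\ell$ is bounded, and it is continuous on $[0,1)$. Write the sum as an integral over $s\in(t_n,1]$ with $k=\lceil Ns\rceil$. Then Proposition~\ref{PropLin}, dominated convergence, and \eqref{EqLimit} show that $e'_{\lfloor Nt\rfloor}\to0$ for every $t\in[0,1)$.

Let $L$ be the Lipschitz constant of $f$ in its last argument. By \eqref{EqDuhamel}, we have $e_N=0$ and $e_n\le e_n'+Lh\sum_{k>n}e_k$. Gr\"onwall's lemma gives $e_n\le e_n'+Le^Lh\sum_{n<k<N}e_k'$. The last sum tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Remark~\ref{RemMain}~\ref{RemPoly}]
Degrees $m<m_*$ are now propagated exactly. For $m\ge m_*$, the added polynomials are annihilated by $Q_m$, $Q_{\ge j_0}$, and $\Pi''$, and they form an $O(d)$-invariant space. So Lemma~\ref{LemEigen} and Steps~1 and~2 remain valid, with $y$ denoting the coefficients of the neurons. Step~3 applies with $\tau^s=1$.
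\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropPoly}]
We have $\cV_n(\sqrt{t_n}\,\cdot)=\sum_{j\le m}t_n^{j/2}Q_jg$. For $t_n\ge t_*$, each summand is approximated by Lemma~\ref{LemHarm}~(ii) and Lemma~\ref{LemTest}~(i). For $t_n<t_*$, the constant term is approximated by Lemma~\ref{LemTest}~(iii), and the rest has norm at most $\sqrt{t_*}\|g\|$. Letting $t_*\to0$ proves the first claim of (i). The bound for $g=1$ is Lemma~\ref{LemTest}~(iii), together with $\err_{UAT}\le1$ for small $d$. Part (ii) is Proposition~\ref{PropLin} with $t'=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCounter}]
Here $\alpha=\sqrt d$ and $\fe\asymp\sqrt d$. By Proposition~\ref{PropPoly}~(i), the smallest admissible width exists for large $d$ and satisfies $K\le Cd/\widetilde\varepsilon$. Hence $\Gamma_m=\infty$ for all $m$, and Theorem~\ref{ThmLimit} gives $\E[|1-U_0(0)|^2]\to1$. Lemma~\ref{LemSamples} and Fatou's lemma yield the lower bound.

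On the other hand, \eqref{EqLip} holds and $d^2/N\to0$. Choose first $d$, then $\vartheta$, and then $J$ large. Then lines~2--8 of \cite[Algorithm~1]{NSW} are satisfied, and the right-hand side of \eqref{EqNSW}, with $\varepsilon=\widetilde\varepsilon/256$, is at most $\widetilde\varepsilon<1-\widetilde\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}]
For (i), let $\|\cdot\|_{(n)}$ be the norm of $L_2(\cN(0,t_nI_d))$. By Jensen's inequality, $\cS_n$ is $(1+h)$-Lipschitz from $\|\cdot\|_{(n+1)}$ to $\|\cdot\|_{(n)}$. Pythagoras' theorem gives
\[
\|U_n-\cV_n\|_{(n)}^2\le(1+h)^2\|U_{n+1}-\cV_{n+1}\|_{(n+1)}^2+\inf_{v\in\cG}\|\cV_n-v\|_{(n)}^2 .
\]
Iterating and taking expectations proves (i). With \eqref{EqDiscr}, this gives the upper bound in (ii). We prove the lower bound in four steps.

\medskip
\emph{Step 1: the term $N^{-1}$.} Take $g=0$ and $f(t,x,v)=\dist(t,h\mathbb Z)^{1/2}$. Then $U_n=\cV_n=0$, whereas $u(0,0)^2=2/(9N)$. Hence $\mathfrak W(N,\varepsilon)\ge2/(9N)$.

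\medskip
\emph{Step 2: approximation by step functions.} Now let $f=0$ and $g(x)=x$, so that $u(t,x)=\cV_n(x)=x$. Write the neurons as $\tanh(s(A_i'x-B_i'))$ with standard Gaussian $(A_i',B_i')$. As $s\to\infty$, they converge to $\pm\sign(x-c_i)$, where the $c_i:=B_i'/A_i'$ are i.i.d.\ Cauchy variables. These limits are almost surely linearly independent, so the projections $\Pi_k$, $k\ge1$, converge in operator norm. At $n=0$ the approximation error is zero. By dominated convergence, it therefore suffices to prove the bounds of Steps~2 and~3 for $s=\infty$.

The points $c_i$ divide $\R$ into cells. Let $v$ vanish on the two unbounded cells. On each bounded cell, let $v$ equal the point of its closure nearest to $0$. The jumps of $v$ sum to zero, so $v\in\cG$. We always have $|x-v(x)|\le|x|$. If $\delta\le1$ and both $(x-\delta,x)$ and $(x,x+\delta)$ contain some $c_i$, then $|x-v(x)|\le\delta$. This fails with probability at most $2\exp(-cK\delta/(1+x^2))$. Hence $\E[|x-v(x)|^2]\le C(1+x^2)^3K^{-2}$, and so
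\begin{equation}\label{EqStep}
\err_{UAT}\le CK^{-2}.
\end{equation}

\emph{Step 3: dissipation of step functions.} Let $\psi(z):=z\mathbf 1_{[-1,1]}(z)$, $N\ge2$, and $N/2\le k<N$. We claim that every step function $v$ with at most $K$ jumps satisfies
\begin{equation}\label{EqStepEnergy}
\ip\psi v^2\le CKN^{-1/2}\,\cE_k(v).
\end{equation}
Indeed, $\psi\varphi=\Phi'$ for a Lipschitz function $\Phi$ supported in $[-1,1]$. Let $(\chi_j)_{j\in\mathbb Z}$ be the partition of unity by hat functions with supports $I_j:=[(j-1)\sqrt h,(j+1)\sqrt h]$. Then
\[
\ip\psi v=\sum_j\int_{I_j}v\,(\Phi\chi_j)'\,dz .
\]
Each $(\Phi\chi_j)'$ has integral zero and is bounded by $Ch^{-1/2}$. So only those $j$ contribute for which $I_j$ meets $[-1,1]$ and has a jump of $v$ in its interior. There are at most $2K$ of them. Subtracting the mean of $v$ on $I_j$ and applying the Cauchy--Schwarz inequality twice, we get
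\[
\ip\psi v^2\le\frac{CK}h\sum_j\iint_{I_j\times I_j}|v(z)-v(z')|^2\,dz\,dz',
\]
where the sum runs over the contributing $j$. Since $1-r_k^2\in[h,2h]$, the joint density of $(Z,Z')$ is at least $ch^{-1/2}$ on these squares. Almost every point lies in at most two of them. Hence the sum is at most $Ch^{3/2}\cE_k(v)$, which proves \eqref{EqStepEnergy}.

By \eqref{EqStepEnergy} and \eqref{EqEnergy}, the average of $\ip\psi{V_k}^2$ over $k\in[N/2,N)$ is at most $CKN^{-1/2}$. Moreover, for these $k$,
\[
\|\psi\|\,\big\|V_k-u(t_k,\sqrt{t_k}\,\cdot)\big\|\ge\|\psi\|^2/\sqrt2-|\ip\psi{V_k}| .
\]
Averaging over $k$, we find a universal $N_0\ge2$ such that $\err\ge c$ whenever $N\ge N_0K^2$.

\medskip
\emph{Step 4: conclusion.} For $N<N_0$, the lower bound follows from Step~1. For $N\ge N_0$, take $K:=\lfloor\sqrt{N/N_0}\rfloor$ and $s$ large. By \eqref{EqStep} and Step~3, we have $\err_{UAT}\le C_1/N$ and $\err\ge c$, with a universal $C_1$. Multiplying $g$ by $1\wedge\sqrt{N\varepsilon/C_1}$ gives $\mathfrak W(N,\varepsilon)\ge c\,(1\wedge(N\varepsilon))$. Together with Step~1, this is the lower bound in (ii). The last claim follows from $N^{-1}+1\wedge(N\varepsilon)\ge\sqrt\varepsilon$ and from the choice $N=\lceil\varepsilon^{-1/2}\rceil$.
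\end{proof}

\appendix

\section{Notation}\label{App}

\begin{center}
\begin{tabular}{|p{2.6cm}|p{11.4cm}|}
\hline
$u$, $\cV_n$ & Solution of \eqref{EqPDE} and its time discretization\\
$\widehat U_n$, $U_n$ & Output with $J$ samples and with infinitely many samples\\
$V_n$, $w$ & Rescaled output and its limit, see \eqref{EqDuhamel} and \eqref{EqLimit}\\
$S_{n,k}$, $T_{t,s}$ & Linear propagator of the algorithm and damped heat flow\\
\hline
$K$, $N$, $\alpha$ & Width, number of time steps, and typical norm of the weights\\
$\fe$, $\lambda_m$ & Energy of a neuron and its squared correlation with degree $m$\\
$\Gamma_m$, $\gamma_m(t)$ & Limit of $\fe/(K\lambda_m)$ and damping rate of degree $m$\\
\hline
\end{tabular}
\end{center}

\end{document}
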